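# The Price of Graph Size in Pure Exploration of Generalized Linear Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration of causal bandits, a learner looks for an $\varepsilon$-optimal intervention among $K$ candidates on a known graph with $n$ nodes. For the binary generalized linear model (BGLM), the known sample complexity is of order $n^2/\varepsilon^2$. We ask how much of this dependence on $n$ is necessary, and show that the link functions decide it. If node probabilities stay away from $0$ and $1$ and the links have $s$ bounded derivatives, the optimal sample complexity is $\widetilde\Theta(1/\varepsilon^2+(n/\varepsilon^2)^{1/s})$. For logistic and probit links, the graph size enters only through logarithms. If probabilities may approach $0$ or $1$, the optimum is $\widetilde\Theta(\sqrt n/\varepsilon^2)$ for $\varepsilon\le n^{-1/2}$, whatever the smoothness. These rates hold for logarithmic in-degree and are capped by the naive rate $K/\varepsilon^2$. In the first case, the best intervention can be found with far fewer samples than the model has parameters.

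## 1 Introduction

Pure exploration in a multi-armed bandit with $K$ arms takes about $K/\varepsilon^2$ rounds. In a causal bandit [1] the arms are interventions on a causal graph, and a single passive observation can inform the learner about many arms.

Xiong and Chen [2] quantify this by a number $q_a$: evaluating action $a$ to accuracy $\Delta$ takes about $1/(q_a\Delta^2)$ observations. These numbers determine their gap-dependent observation threshold, and hence their sample complexity. For a BGLM of in-degree $D$ they obtain $q_a=1/(\ell^2D^3)$, where $\ell$ counts the non-intervened nodes that influence the reward. They read this as saying that an action with large $\ell$ is hard to evaluate.

We ask whether that is true. Every additional node brings unknown parameters, but the reward is still one bit. The answer depends on the smoothness of the links and on how close to deterministic a node can be.

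| Node probabilities | Links | Optimal rate, before the cap $K/\varepsilon^2$ |
|---|---|---|
| away from $0$ and $1$ | analytic, such as logistic or probit | $1/\varepsilon^2$ |
| away from $0$ and $1$ | $s\ge2$ bounded derivatives | $1/\varepsilon^2+(n/\varepsilon^2)^{1/s}$ |
| unrestricted, with $\varepsilon\le n^{-1/2}$ | any $s\ge 2$ | $\sqrt n/\varepsilon^2$ |

We first show that nearly unbiased errors at the nodes largely cancel in the reward. We then construct such estimates, which gives new values of $q_a$ and a gap-dependent algorithm. For the last row we pool observations and interventions inside the regression of each node. Finally we prove matching lower bounds against all adaptive algorithms. The proofs are in the appendix.

**Related Work.** For BGLM, the closest results are the $\widetilde O(n^2/\varepsilon^2)$ bound of [2] and the $\widetilde O(n\sqrt T)$ regret of Feng and Chen [3], which corresponds to the same rate. For unstructured tables, Sawarni et al. [4] improve the quadratic bound of Yabe et al. [5] to $\widetilde O(n2^D/\varepsilon^2)$, using interventions outside the action set. Like us, they expand a product of estimated probabilities, but they bound the higher-order terms in absolute value. Regret bounds for general structural equations [6] depend weakly on $n$ but exponentially on the depth.

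Bias reduction by Taylor expansion and sample splitting is classical; see [7, 8] and their references. For a general $s$-smooth functional of $d$ parameters, the optimal error from $t$ samples is $t^{-1/2}+(d/t)^{s/2}$ [8]. That theory needs $t\gtrsim d\ge n$ here, so it does not give sublinear bounds.

Our use of total variance, applied recursively, follows reinforcement learning [9, 10]. Our tensor recursion is a form of Carleman linearization. The lower bounds use moment matching [11] and von Neumann's multiplexing of noisy gates [12].

## 2 Model and Preliminaries

**Causal Models.** The binary nodes $X_0\equiv1,X_1,\dots,X_n=Y$ are listed in topological order. All are observed, and $X_0$ is a parent of every other node. Node $i$ has parent vector $V_i\in\mathcal V_i=\{1\}\times\{0,1\}^{d_i-1}$, and $D=\max_i d_i$. In a BGLM,
$$P(X_i=1\mid X_{<i})=p_i(V_i),\qquad p_i(v)=f_i(\theta_i\cdot v).$$
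The graph and the increasing links $f_i:\mathbb R\to\mathbb R$ are known, and the $\theta_i\in\mathbb R^{d_i}$ are unknown. (The zero-mean noise that [2] adds to $p_i$ integrates out.) The constants $M\ge1$, $\kappa\le1$, $\eta\le1/2$ and $s\in\{2,3,\dots,\infty\}$ below are known.

**Assumption 1.** $|f_i^{(k)}|\le k!\,M^k$ for all integers $1\le k\le s$.

**Assumption 2.** $f_i'(z)\ge\kappa$ whenever $|z-\theta_i\cdot v|\le1$ for some $v\in\mathcal V_i$.

**Assumption 3.** Without intervention, each non-constant parent of a node takes each value with probability at least $\eta$, given the node's other parents.

For $s=2$ these follow from the three assumptions of [2]. Logistic and probit links satisfy Assumption 1 with $s=\infty$.

We also fix a known *floor* $\gamma\in[0,1/5]$ with $\gamma\le p_i(v)\le1-\gamma$ for all $i,v$. Taking $\gamma=0$ imposes nothing. If the links map into $[0,1]$, as logistic and probit do, Assumption 2 already gives the floor $\min\{\kappa,1/5\}$.

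**Combinatorial Pure Exploration.** The action set $\mathbf A$ consists of $K\ge2$ interventions on subsets of $\{X_1,\dots,X_{n-1}\}$ and contains the null intervention $do()$. Each round, the learner plays an action and sees all nodes. With probability $1-\delta$ it must output an action whose mean $\mu_a=\mathbb E[Y\mid a]$ is within $\varepsilon\in(0,1)$ of the best.

Fix a best action $a^*$. Let $\Delta_a=\mu_{a^*}-\mu_a$ for $a\ne a^*$, let $\Delta_{a^*}=\min_{a\neq a^*}\Delta_a$, and put $\bar\Delta_a=\max\{\Delta_a,\varepsilon/2\}$.

**Notation.** The letters $C,c$ denote positive absolute constants. A tilde hides polynomials in $D$, $M/\kappa$, $1/\eta$ and $\log(nK/(\varepsilon\delta))$. Our tight rates thus concern action sets such as all interventions on polylogarithmically many nodes. For $s=\infty$ we set $x^{1/s}=1$, and $x^s=0$ for $0\le x<1$. Let $\Sigma_i=\mathbb E[V_iV_i^\top\mid do()]$, and for a large constant $C$ let
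$$\rho=2D^2/\eta,\qquad \beta=C(M/\kappa)^4\rho\,\big(D+\log^2(2n)\big).$$

## 3 Error Propagation and Observation Cost

For an action $a$, let $\mathcal N_a$ be the set of nodes $i\ge1$ that reach $Y$ along a directed path of non-intervened nodes, including $Y$ itself. Put
$$\ell_a=|\mathcal N_a|,\qquad\Lambda_a=\min\{4\ell_a,\,2/\gamma\}.$$
Under $a$ these nodes have law $P_a(x)=\prod_{i\in\mathcal N_a}p_i^{x_i}(1-p_i)^{1-x_i}$. We write $P_ah=\sum_xP_a(x)h(x)$.

Substituting estimates $\hat p_i$ gives a signed measure $\hat P_a$. We do not clip $\hat p_i$ to $[0,1]$, since clipping creates bias.

The *influence* $g_i(x_{<i})$ of node $i$ on a function $h$ is the mean of $h$ when the model is continued from $(x_{<i},1)$, minus its mean when continued from $(x_{<i},0)$. Since $h-P_ah=\sum_i(x_i-p_i)g_i$ is a sum of martingale differences,
$$P_a\sum_{i\in\mathcal N_a}p_i(1-p_i)g_i^2\le P_ah^2.\tag{1}$$

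The estimates at different nodes use the same rounds, so they are dependent. We need only the following property.

**Definition 1 (Regular estimates).** The family $(\hat p_i)$ is *$(\sigma,b)$-regular* if $\hat p_i(v)-p_i(v)=\langle\zeta_i,\psi_i(v)\rangle$, where $\psi_i$ is a nonrandom map into the unit ball of a Hilbert space, and $\zeta_i$ is adapted to a filtration $(\mathcal F_i)$ with
$$\|\mathbb E[\zeta_i\mid\mathcal F_{i-1}]\|\le b,\qquad \mathrm{Cov}(\zeta_i\mid\mathcal F_{i-1})\preceq\sigma^2I.$$

**Lemma 1.** *Let $(\hat p_i)$ be $(\sigma,b)$-regular, let $\lambda=\sigma+b\sqrt{\ell_a}$, and suppose $\lambda^2\Lambda_a\le1/4$. For every fixed $h$ with values in $[0,1]$,*
$$\|\hat P_ah-P_ah\|_{L^2}\le\lambda\Big(P_a\sum_{i\in\mathcal N_a}\|\psi_i(V_i)\|^2g_i^2\Big)^{1/2}+2\lambda^2\Lambda_a\le2\lambda\sqrt{\Lambda_a}.$$

With a constant floor, the noise $\sigma$ does not accumulate at all, and the bias $b$ grows only by a factor $\sqrt{\ell_a}$. From $t$ observations we will obtain $\sigma\approx t^{-1/2}$ and $b\approx t^{-s/2}$. This leads to the next definition.

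**Definition 2 (Observation cost).** For $0<\Delta\le1$ and a large constant $C$,
$$N_a(\Delta)=C\left(\frac{M^2\rho\,\Lambda_a}{\kappa^2\Delta^2}+\beta\Big(\frac{\ell_a\Lambda_a}{\Delta^2}\Big)^{1/s}\right).$$

## 4 Pure Exploration with Debiased Observations

Algorithm 1 is run at every node on the same observations, so we drop the node index. The symbol $\mathrm{avg}_j$ denotes the average over batch $j$.

> **Algorithm 1: Debiased node estimate**, for an integer $t\ge2\beta$
>
> 1. From $t$ observations compute a pilot $\tilde\theta$ solving $\sum(X-f(\tilde\theta\cdot V))V=0$. Put $\phi_k(v)=f^{(k)}(\tilde\theta\cdot v)/k!$ for $0\le k<s$.
> 2. Take $B=\lceil\log_2(2n)\rceil$ further batches, of sizes $t_j=\lceil\max\{\beta/B,\,2^{j-B}t\}\rceil$. For each batch $j$ and $2\le l<s$ compute
> $$\Gamma_j=\mathrm{avg}_j[\phi_1VV^\top],\quad L_j=\Gamma_j^{-1}\mathrm{avg}_j[(X-\phi_0)V],\quad Q_{j,l}=\Gamma_j^{-1}\mathrm{avg}_j[\phi_lV(V^{\otimes l})^\top].$$
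> 3. Set $U^j_0=1$ for all $j$, and $U^0_k=0$ for $k\ge1$. For $j=1,\dots,B$ and $k\ge0$ let
> $$U^j_{k+1}=L_j\otimes U^{j-1}_k-\sum_{2\le l<s}(Q_{j,l}\otimes I^{\otimes k})\,U^{j-1}_{k+l}.$$
> 4. Return $\hat p(v)=\sum_{0\le k<s}\phi_k(v)\langle v^{\otimes k},U^B_k\rangle$.

The algorithm uses at most $4t$ observations. Its sums are finite because $U_k^j=0$ for $k>j$. If a step is undefined, the output is arbitrary.

The tensor $U_k^j$ estimates $u^{\otimes k}$, where $u=\theta-\tilde\theta$. The Newton step $L_j$ estimates $u$ with a bias made of higher powers of $u$, and Step 3 subtracts the current estimates of those powers.

**Lemma 2.** *Let $\sigma_0=(M/\kappa)\sqrt{\rho/t}$. With probability at least $19/20$ the pilots have the following property. Conditionally on them, the output of Algorithm 1 agrees with probability at least $19/20$ with a $(\sigma,b)$-regular family, where*
$$b=C\big((\beta/t)^{s/2}+\sigma_0/\sqrt n\big),\qquad\sigma=b+C\sigma_0.$$

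Given $T$ observations, split them into $\lceil8\log(2/\delta)\rceil$ equal groups. Run Algorithm 1 on each group, with $t$ a quarter of the group size rounded down. Let $\hat\mu_a$ be the median of the values $\hat P_aY$.

**Theorem 1.** *For every action $a$, if $T\ge N_a(\Delta)\log(2/\delta)$, then $|\hat\mu_a-\mu_a|\le\Delta$ with probability at least $1-\delta$.*

Following [2], we alternate observations with interventions and intersect the resulting intervals. Let $\delta_t=\delta/(4Kt^2)$.

> **Algorithm 2: Gap-dependent exploration**
>
> Start with every action active and $I_a=[0,1]$. For $t=1,2,\dots$:
>
> 1. Observe once. Intersect each $I_a$ with the interval that Theorem 1 gives, if any, from the $t$ observations at level $\delta_t$.
> 2. Play the active action with the longest interval. If this is its $k$-th such play, intersect its interval with the Hoeffding interval at level $\delta_k$.
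> 3. Deactivate every action whose interval lies strictly below another active interval. If one action remains, or all active intervals have length at most $\varepsilon/2$, return an active action.

**Theorem 2.** *Let $H\ge1$ satisfy $\sum_{a:\,N_a(\bar\Delta_a)>H}\bar\Delta_a^{-2}\le H$. With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-optimal action within $O(H\log(KH/\delta))$ rounds.*

The algorithm does not need to know $H$. Valid choices include $4K/\varepsilon^2$ and $\max_aN_a(\varepsilon/2)$. Another is the quantity $H_{m_{\varepsilon,\Delta}}$ of [2], computed from the new values
$$q_a=\frac1{\bar\Delta_a^2\,N_a(\bar\Delta_a)}.$$

To compare, treat $M,\kappa,\eta$ as constants, as [2] does. Under the assumptions of [2] alone, the factor $\ell^2$ in $1/q_a$ becomes $\ell$, up to logarithms. For logistic and probit links we can take
$$H=O\big(D^2/\varepsilon^2+D^3+D^2\log^2n\big)$$
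in place of $n^2D^3/\varepsilon^2$, on graphs of any depth.

## 5 Pooling and Optimality

### 5.1 An Algorithm for Models without a Floor

By (1), readings of variance at least $\alpha$ have total squared influence at most $1/\alpha$. Readings of smaller variance can each have full influence. However, they are also about $1/\alpha$ times more informative about $\theta_i$, and this information is shared by all actions. Balancing $1/\alpha$ against $n\alpha$ suggests $\alpha=n^{-1/2}$.

> **Algorithm 3: Pooled exploration**
>
> Let $\alpha=n^{-1/2}$ and replace $\varepsilon$ by $\min\{\varepsilon,\alpha\}$. Let $t=\lceil\Xi\sqrt n/\varepsilon^2\rceil$, with $\Xi=\widetilde O(1)$ large enough. Compute pilots from $t$ observations. Call $v$ *quiet* for a node if $\phi_0(v)(1-\phi_0(v))\le2\alpha$. Set $\mathbf A'=\mathbf A$ and repeat Steps 1–3 until $\mathbf A'$ is empty.
>
> A *batch* is $t$ observations and $t$ plays of independent uniform actions from $\mathbf A'$. At node $i$, $\mathrm{avg}$ is the weighted sum giving weight $1/t$ to each observation, weight $1/(\alpha t)$ to each play of an action $a$ with $i\in\mathcal N_a$ and $V_i$ quiet, and weight $0$ to other plays.
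>
> 1. From one batch compute $\hat F_i=\mathrm{avg}[V_iV_i^\top]$, and define
> $$h_a=\frac1n\sum_{i\in\mathcal N_a}\mathbb 1\{V_i\text{ quiet}\}\min\{1,\,V_i^\top\hat F_i^{-1}V_i/\rho\}.$$
> 2. From each of $\lceil C\log(K/\delta)\rceil$ new batches compute $\hat p(v)=\phi_0(v)+\phi_1(v)\,v\cdot L$, with $L$ as in Algorithm 1. Let $\hat\mu_a$ and $\hat\xi_a$ be the medians of $\hat P_aY$ and $\hat P_ah_a$.
> 3. For each $a\in\mathbf A'$ with $\hat\xi_a\le3\alpha$, record $\hat\mu_a$ and remove $a$ from $\mathbf A'$.
>
> Return the action with the largest recorded value.

**Theorem 3.** *For any $s\ge2$ and $\gamma\ge0$, with probability at least $1-\delta$ Algorithm 3 returns an $\varepsilon$-optimal action within $\widetilde O(\sqrt n/\varepsilon^2+n^{3/2})$ rounds.*

The function $h_a$ measures how much action $a$ relies on poorly covered quiet readings. Its mean is small for at least half of the remaining actions, and it can be estimated well enough to recognize them.

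### 5.2 Lower Bound

Write $\mathcal L=\log(nK/\varepsilon)$. Consider all instances with at most $n$ nodes, at most $K$ actions, in-degree at most $C\mathcal L$ and floor $\gamma$ that satisfy Assumptions 1–3. Let $T^*$ be the least number of rounds that suffices for success probability $0.9$ on all of them. Define
$$\mathcal T=\min\left\{\frac K{\varepsilon^2},\ \frac{\min\{\sqrt n,1/\gamma\}}{\varepsilon^2}+\Big(\frac n{\varepsilon^2}\Big)^{1/s}\right\}.$$

**Theorem 4.** *There are absolute constants $M,\kappa,\eta,C,c$ such that the following holds for all $s$ and $\gamma$, whenever $K\ge3$, $\varepsilon\le c$ and $n\ge C\mathcal L^2$.*

1. *$T^*\ge c\,\mathcal T/\mathcal L^6$.*
2. *If $\gamma$ is a positive constant, or if $\varepsilon\le n^{-1/2}$, then $T^*=\widetilde\Theta(\mathcal T)$.*
3. *An algorithm that only observes needs $\widetilde\Omega(\min\{n,1/\gamma\}/\varepsilon^2)$ rounds.*

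The hard instances also satisfy the assumptions of [2] as stated there. In each of them, many nodes carry a tiny signal that the rest of the graph amplifies. For the term $(n/\varepsilon^2)^{1/s}$, a small oscillation in the link reveals a parity of the weights. Different actions test different parities, so playing one action says almost nothing about another.

## 6 Future Work

Our bounds do not match in general when $\gamma$ is small and $\varepsilon>n^{-1/2}$. For $\gamma=0$ and $K\ge n$, the optimum there lies between $\sqrt n/\varepsilon^2$ and $\min\{n/\varepsilon^2,n^{3/2}\}$, up to logarithms. The exact dependence on $D$ and $\log K$ is also open. Finally, our results concern samples only. Evaluating $\hat P_aY$ can take exponential time, and efficient versions would be useful.

## Appendix

## A Proofs of the Theorems

We use the matrix Chernoff bound [13] in the following form. If $S$ is a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $x$, and $\mathbb ES=I$, then $\frac12I\preceq S\preceq2I$ except with probability $2de^{-1/(8x)}$.

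**Lemma 3.** *At every node, $v^\top\Sigma^{-1}v\le\rho$ for all $v\in\mathcal V$. If $t\ge C\rho(D+\log(2/\delta))/\kappa^2$, then with probability at least $1-\delta$ the pilot exists and*
$$\|\tilde\theta-\theta\|_\Sigma\le\frac C\kappa\sqrt{\frac{D+\log(2/\delta)}t}.$$

### A.1 Proof of Theorem 1

In each group $t\ge cN_a(\Delta)\ge 2\beta$. Lemma 2 gives $\lambda\le C(\sigma_0+\sqrt{\ell_a}\,(\beta/t)^{s/2})$. With a large enough constant in Definition 2, this yields $2\lambda\sqrt{\Lambda_a}\le\Delta/3$.

By Lemma 1 and Chebyshev's inequality, a group errs by more than $\Delta$ with probability at most $1/9+1/10<1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta$. ∎

### A.2 Proof of Theorem 2

All intervals contain their means except with probability $2K\sum_t\delta_t<\delta$. Assume they do. Then $a^*$ stays active. At termination the returned action is either $a^*$, or its interval meets $I_{a^*}$ and both have length at most $\varepsilon/2$. So it is $\varepsilon$-optimal.

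We claim that an action $a$ chosen in Step 2 has interval length $w>\bar\Delta_a/4$. Suppose not. Since the algorithm has not stopped, $w>\varepsilon/2$, and so $\Delta_a\ge4w$. All active intervals have length at most $w$. If $a\ne a^*$, then $a$ was already deactivated. If $a=a^*$, then every other action was. Both are contradictions.

Since $N_a(\Delta/8)\le64N_a(\Delta)$, after $O(H\log(KH/\delta))$ iterations every action with $N_a(\bar\Delta_a)\le H$ has length at most $\bar\Delta_a/4$ and is never chosen again. Every other action has $\bar\Delta_a^{-2}\le H$, and its Hoeffding interval limits it to $O(\bar\Delta_a^{-2}\log(KH/\delta))$ plays. Summing over these actions proves the bound. ∎

### A.3 Proof of Theorem 3

Here $\lesssim$ hides factors $\widetilde O(1)$ that do not depend on $\Xi$. Since $\varepsilon\le\alpha$, we have $t\ge\Xi n^{3/2}$ and $t\ge\Xi n/\varepsilon$.

**Pilots.** Let $u=\theta-\tilde\theta$ and $R(v)=p(v)-\phi_0(v)-\phi_1(v)\,u\cdot v$. By Lemma 3, with probability $1-\delta/3$ we have at every node $|u\cdot v|\lesssim t^{-1/2}$ and $\|R\|_\infty\lesssim1/t$. For large $\Xi$ it follows that $\phi_1\ge\kappa$, that $p(1-p)\le3\alpha$ at quiet $v$, and that $p(1-p)\ge\alpha$ at all other $v$. Condition on such pilots.

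**Designs.** Fix a phase, and let $F_i\succeq\Sigma_i$ be the expectation of $\mathrm{avg}[V_iV_i^\top]$. After whitening by $F_i$, each summand has norm at most $\rho/(\alpha t)$. By matrix Chernoff, with probability $1-\delta/3$,
$$\tfrac12F_i\preceq\mathrm{avg}[V_iV_i^\top]\preceq2F_i\tag{2}$$
for all nodes and all batches of the first $1+\log_2K$ phases.

Condition on a Step 1 batch satisfying (2), and put $\xi_a=P_ah_a$. Then
$$\frac1{|\mathbf A'|}\sum_{a\in\mathbf A'}\xi_a\le\frac{2\alpha}{n\rho}\sum_i\mathrm{tr}\big(F_i^{-1}(F_i-\Sigma_i)\big)\le\frac{2\alpha D}\rho\le\alpha.\tag{3}$$

**Regularity.** For a Step 2 batch, let $\mathcal F_i$ be generated by its actions and by its values of nodes $1,\dots,i$. Whether (2) holds at node $i$ is determined by $\mathcal F_{i-1}$. Where it fails, replace $\hat p_i$ by $p_i$ in the analysis. Otherwise $\Gamma\succeq\kappa F/2$, and we set
$$e=F^{1/2}(L-u)=F^{1/2}\Gamma^{-1}\mathrm{avg}[(X-p)V]+F^{1/2}\Gamma^{-1}\mathrm{avg}[RV].$$

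In every round, the weight times the variance of $X$ is at most $3/t$. Hence, given $\mathcal F_{i-1}$, the first term is centered with covariance $\lesssim I/t$. The total weight is at most $2/\alpha$, so by Cauchy–Schwarz the second term has norm $\lesssim\alpha^{-1/2}/t$.

Now $\hat p(v)-p(v)=\langle\zeta,\psi(v)\rangle$, where, with $0/0=0$,
$$\psi(v)=\Big(\frac{\phi_1(v)F^{-1/2}v}{2M\sqrt\rho},\ \frac{\sqrt\alpha\,R(v)}{2\|R\|_\infty}\Big),\qquad\zeta=\Big(2M\sqrt\rho\,e,\ -\frac{2\|R\|_\infty}{\sqrt\alpha}\Big).$$
This family is regular with $\sigma\lesssim t^{-1/2}$ and $b\lesssim n^{1/4}/t$. Since $t\ge n^{3/2}$, we get $\lambda\lesssim t^{-1/2}$ and $\lambda^2\Lambda_a\lesssim n/t\le\varepsilon/\Xi$.

**Error.** We have $\|\psi(v)\|^2\le\alpha+2\min\{1,v^\top\hat F^{-1}v/\rho\}$. Use this bound and $|g_i|\le1$ for quiet readings. Use (1) and $\|\psi\|\le1$ for the others. For any $h$ with values in $[0,1]$, this gives
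$$P_a\sum_i\|\psi_i\|^2g_i^2\le n\alpha+2n\xi_a+1/\alpha=2\sqrt n\,(1+\xi_a/\alpha).$$
By Lemma 1, the $L^2$ error is $\lesssim\varepsilon\sqrt{(1+\xi_a/\alpha)/\Xi}$. Take $\Xi$ large. Except with total probability $\delta/3$, all medians in these phases then satisfy
$$|\hat\mu_a-\mu_a|,\ |\hat\xi_a-\xi_a|\le\frac\varepsilon8\sqrt{1+\xi_a/\alpha}\le\frac{\alpha+\xi_a}8.$$

Every action with $\xi_a\le2\alpha$ is therefore removed. By (3), these are at least half of $\mathbf A'$, so there are at most $1+\log_2K$ phases. Conversely, a removed action has $\xi_a\le4\alpha$, so its recorded value is within $\varepsilon/2$ of $\mu_a$. ∎

### A.4 Proof of Theorem 4

The next lemma lets the graph compute any small circuit.

**Lemma 4.** *Let $\Psi$ be a non-constant Boolean function with a circuit of size $S$. Suppose its inputs are nodes with observational means in $[1/5,4/5]$. One can append $O((S+\log(1/\varepsilon))\log(S/\varepsilon))$ nodes of in-degree $O(\log(S/\varepsilon))$, ending in $Y$, such that for every input $x$,*
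$$|\mathbb E[Y\mid x]-y_{\Psi(x)}|\le\varepsilon/10,$$
*where $y_0,y_1$ are fixed numbers with $y_1-y_0\ge2/5$. The new nodes have floor $1/5$ and satisfy Assumptions 1–3 with $s=\infty$ and absolute constants.*

We may assume that the algorithm plays exactly $T$ rounds. Suppose $\mathbb P_0,\dots,\mathbb P_J$ are laws of its transcript, with $J\ge2$. Suppose also that under $\mathbb P_j$, for $j\geq1$, it outputs $a_j$ with probability at least $0.89$, where the $a_j$ are distinct. Under $\mathbb P_0$ these output probabilities average at most $1/2$. Pinsker's and Jensen's inequalities then give
$$\frac1J\sum_{j=1}^J\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge0.3.\tag{4}$$

**Step 1: The term $\min\{\sqrt n,1/\gamma\}/\varepsilon^2$.** Take $J$ groups. Each has $d=\lceil\log_2(10Jm/\varepsilon)\rceil$ independent fair *controls* and $m\le1/(5\gamma)$ *sensors*. A sensor in group $j$ has the identity link and success probability
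$$p=\pi_j+\frac{S_j}{2d},$$
where $S_j$ is the sum of that group's controls. The actions are $do()$ and $a_1,\dots,a_J$, where $a_j$ sets the controls of group $j$ to zero. Apply Lemma 4 to the function "some group has $S_j=0$ and a sensor equal to $1$", which has size $O(J(m+d))$.

Under $\mathbb P_0$ all $\pi_j$ equal $1/(5m)$. Under $\mathbb P_j$ the single value $\pi_j$ is multiplied by $1+30\varepsilon\le3/2$.

When $a_j$ is played, the probability of $\Psi=1$ exceeds $1-(1-\pi_j)^m$ by between $0$ and $\varepsilon/10$. Under $do()$ it is at most $\varepsilon/10$. The change in $\pi_j$ raises $1-(1-\pi_j)^m$ by at least $4\varepsilon$. So $a_j$ is the only $\varepsilon$-optimal action under $\mathbb P_j$.

One round contributes at most $C(\varepsilon^2/m)\,\mathbb E[1/p]$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$. If $a_j$ is played, then $1/p\le5m$. Otherwise $S_j$ is binomial, and
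$$\mathbb E[1/p]\le5m2^{-d}+\mathbb E[4d/(1+S_j)]\le9.$$
Thus the left side of (4) is at most $C\varepsilon^2T(1/J+1/m)$, and $T\ge c\min\{J,m\}/\varepsilon^2$.

Choose $k_0=\lfloor c\sqrt n/\mathcal L\rfloor\geq2$, $J=\min\{K-1,k_0\}$ and $m=\min\{\lfloor1/(5\gamma)\rfloor,k_0\}$. The graph has at most $n$ nodes, so
$$T^*\ge c\min\{K,\sqrt n/\mathcal L,1/\gamma\}/\varepsilon^2.\tag{5}$$

If the algorithm only observes, the term $1/J$ is absent. Taking $J=2$ and $m=\min\{\lfloor1/(5\gamma)\rfloor,\lfloor cn/\mathcal L\rfloor\}$ proves part 3.

**Step 2: An instance for the term $(n/\varepsilon^2)^{1/s}$.** Let $s<\infty$. Take $d=\lceil\log_2(K/\varepsilon)\rceil$ fair controls, shared by an odd number $m\asymp n/\mathcal L$ of sensors. Apply Lemma 4 to the majority of the sensors, which has size $O(m)$. The actions are $do()$ and $K-1$ assignments of distinct nonzero vectors $w\in\{0,1\}^d$ to the controls.

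Define $\tau$ by $\tau^s=C_1\varepsilon/\sqrt m$, with $C_1$ a large constant. The sensors have link
$$f(z)=\tfrac12+z+\tau^s\cos(\pi z/\tau).$$
It satisfies Assumption 1 with $M=5$, and $f'\ge1-\pi\tau^{s/2}\ge1/2$ everywhere.

A sensor is *blank* if its intercept is $f^{-1}(1/2)$ and its other weights vanish, so that it is a fair coin. It has *type* $k\in\mathbb Z^d$ if its intercept is $0$ and its other weights are $\tau k$. Its success probability is then
$$p_k(w)=\tfrac12+\tau\,k\cdot w+\tau^s\chi_w(k),\qquad\chi_w(k)=(-1)^{k\cdot w}.$$

Let $q=2\lceil\log_2\tau^{-s}\rceil$. Under the law $\nu$, let the coordinates of $k$ be independent copies of $\mathrm{Bin}(q,1/2)-q/2$. The $q$-th finite difference annihilates polynomials of degree less than $q$. Hence the $\chi_w$ with $w\ne0$ are orthonormal in $L^2(\nu)$, and they are orthogonal to every polynomial of degree less than $q$.

On the support of $\nu$ we have $|p_k-1/2|\le r:=\tau qd$. We may assume $r\sqrt d\le c\varepsilon$. Otherwise $(n/\varepsilon^2)^{1/s}\le C\mathcal L^6/\varepsilon^2$, and (5) already suffices.

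Under $\mathbb P_0$, each sensor is independently blank with probability $1/2$, and otherwise has a type drawn from $\nu$. Under $\mathbb P_w$, replace $\nu$ by $(1+\chi_w)\nu$. The mean success probability of a sensor at $w'\ne0$ is then $\frac12+\frac12\tau^s\mathbb 1\{w'=w\}$.

The probability of a majority of ones is multilinear in the $m$ success probabilities. Each partial derivative is the probability of a tie among the other sensors. It is at most $C/\sqrt m$ on $[1/4,3/4]^m$. It is at least $c/\sqrt m$ on the diagonal within $1/(4\sqrt m)$ of $1/2$.

So the majority probability has prior mean $1/2$ at $w'\notin\{0,w\}$, and prior mean at least $1/2+cC_1\varepsilon$ at $w$. By McDiarmid's inequality, all $2^d$ of these probabilities are within $\varepsilon/10$ of their means, except with probability $2^{d+1}e^{-c\varepsilon^2/r^2}\le0.01$. Under $do()$, the vectors $0$ and $w$ have total probability at most $\varepsilon$. For large $C_1$, action $w$ is thus the only $\varepsilon$-optimal action with probability at least $0.99$, and (4) applies.

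**Step 3: The divergence.** Suppose $T\le1/(16r^2)$. In round $j$, let $w_j$ be the control vector and let $y_j=\pm1$ be the reading of sensor $i$. Put
$$Z_i(k)=\prod_{j\le T}\big(1+2y_j(\tau\,k\cdot w_j+\tau^s\chi_{w_j}(k))\big).$$
Relative to the model with all sensors blank, $\mathbb P_0$ and $\mathbb P_w$ have densities $\prod_iZ_i^0$ and $\prod_iZ_i^w$, where
$$Z_i^0=\tfrac12+\tfrac12\nu[Z_i],\qquad Z_i^w=\tfrac12+\tfrac12\nu[(1+\chi_w)Z_i]\ge\tfrac12.$$

Let $\mathbb Q_i$ be the law with sensor $i$ blank and the other sensors as in $\mathbb P_0$. Both $Z_i^0$ and $Z_i^w$ have mean $1$ under $\mathbb Q_i$. Bounding KL by $\chi^2$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_w)=\sum_i\mathbb Q_i\Big[Z_i^0\log\frac{Z_i^0}{Z_i^w}\Big]\le\frac12\sum_i\mathbb Q_i\big[\nu[\chi_wZ_i]^2\big].\tag{6}$$

Fix $i$ and $k$, and let superscripts denote products over the first $j$ rounds. Under $\mathbb Q_i$, the sign $y_j$ is fair given the past and $w_j$. In particular $\mathbb Q_i[(Z_i^{(j)})^2]\le(1+4r^2)^T\le2$.

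Expand $\prod_{j\le T}(1+2y_j\tau\,k\cdot w_j)=\sum_lI_l(k)$ into parts homogeneous of degree $l$ in $k$. Then
$$I_l^{(j)}-I_l^{(j-1)}=2y_j\tau(k\cdot w_j)I_{l-1}^{(j-1)}.$$
These increments are orthogonal, so by induction $\mathbb Q_i[I_l^2]\le(4r^2T)^l\le4^{-l}$.

The difference $W=Z_i-\sum_lI_l$ has increments
$$2y_j\big(\tau(k\cdot w_j)W^{(j-1)}+\tau^s\chi_{w_j}Z_i^{(j-1)}\big).$$
Each round therefore multiplies its second moment by at most $1+8r^2$ and adds at most $16\tau^{2s}$. Hence $\mathbb Q_i[W^2]\le32\tau^{2s}T$.

The polynomial $\sum_{l<q}I_l$ is orthogonal to every $\chi_w$ with $w\neq0$. Bessel's inequality gives
$$\sum_{w\ne0}\mathbb Q_i\big[\nu[\chi_wZ_i]^2\big]\le\nu\,\mathbb Q_i\Big[\Big(W+\sum_{l\ge q}I_l\Big)^2\Big]\le C\tau^{2s}T.$$
By (6), the left side of (4) is at most $Cm\tau^{2s}T/K=CC_1^2\varepsilon^2T/K$. We conclude that $T\ge c\min\{K/\varepsilon^2,r^{-2}\}$. Since $r^{-2}\ge c(n/\varepsilon^2)^{1/s}/\mathcal L^5$, this and (5) prove part 1.

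**Step 4: Tightness.** For constant $\gamma$, Theorem 2 gives $\widetilde O(\mathcal T)$. If $\varepsilon\le n^{-1/2}$, then $(\ell_a\Lambda_a/\varepsilon^2)^{1/s}\le\Lambda_a/\varepsilon^2$. In that case Theorem 2 gives $\widetilde O(\min\{K,1/\gamma\}/\varepsilon^2)$ and Theorem 3 gives $\widetilde O(\sqrt n/\varepsilon^2)$. This proves part 2. ∎

## B Proofs of the Lemmas

### B.1 Proof of Lemma 1

Drop the index $a$, and allow $h$ to take values in a Hilbert space. Inequality (1) remains true with squared norms. Define a new Hilbert-valued function of $x$ by
$$\mathcal Dh=\big(g_i\otimes\psi_i(V_i)\big)_{i\in\mathcal N}.$$

Replace $p_i$ by $\hat p_i$ one node at a time, in topological order. This gives
$$\hat Ph-Ph=\sum_i\hat P[(\hat p_i-p_i)g_i]=\sum_iW_i\zeta_i,\qquad W_i=\hat P[g_i\otimes\psi_i],$$
where $W_i$ is viewed as a Hilbert–Schmidt operator. The function $g_i\otimes\psi_i$ depends only on $x_{<i}$, and each signed kernel sums to one. Hence $W_i$ is $\mathcal F_{i-1}$-measurable. Also $\sum_i\|W_i\|_{\rm HS}^2=\|\hat P\mathcal Dh\|^2$.

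Split each $\zeta_i$ into its conditional mean and a centered part. The centered parts give orthogonal martingale differences, with total second moment at most $\sigma^2\mathbb E\|\hat P\mathcal Dh\|^2$. By Cauchy–Schwarz, the means contribute at most $b\sqrt\ell\,\|\hat P\mathcal Dh\|$ in norm. Therefore
$$\|\hat Ph-Ph\|_{L^2}\le\lambda\|\hat P\mathcal Dh\|_{L^2}\le\lambda\|P\mathcal Dh\|+\lambda\|\hat P\mathcal Dh-P\mathcal Dh\|_{L^2}.$$

If $h$ depends only on the first $j$ nodes, then $\mathcal Dh$ depends only on the first $j-1$, and it vanishes when $h$ is constant. So $\mathcal D^{\ell+1}h=0$. Downward induction shows that all the norms above are finite, and that
$$\|\hat Ph-Ph\|_{L^2}\le\sum_{k\ge1}\lambda^k\|P\mathcal D^kh\|.$$

Clearly $\sup\|\mathcal Dh\|^2\le4\ell\sup\|h\|^2$. By (1), also $P\|\mathcal Dh\|^2\le(2/\gamma)P\|h\|^2$. For $h$ with values in $[0,1]$, iterating the better of these gives $P\|\mathcal D^kh\|^2\le\Lambda^k$.

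The term $k=1$ is at most $\lambda(P\|\mathcal Dh\|^2)^{1/2}\le\lambda\sqrt\Lambda$. The remaining terms sum to at most $2\lambda^2\Lambda\le\lambda\sqrt\Lambda$. ∎

### B.2 Proof of Lemma 2

**Conditioning.** By Lemma 3, with probability $19/20$ every pilot error $u=\theta-\tilde\theta$ satisfies $\|u\|_\Sigma\le(C/\kappa)\sqrt{(D+\log(2n))/t}$. Condition on such pilots.

Let $\mathcal F_i$ be generated by the values of nodes $1,\dots,i$ in the $B$ batches. By matrix Chernoff, with probability $19/20$,
$$\tfrac12\Sigma_i\preceq\mathrm{avg}_j[V_iV_i^\top]\preceq2\Sigma_i\quad\text{for all }i,j.$$
For a given $i$, this condition is determined by $\mathcal F_{i-1}$. Where it fails, replace $\hat p_i$ by $p_i$ and set $\zeta_i=0$.

Now fix a node where the condition holds, and condition on $\mathcal F_{i-1}$. The matrices $\Gamma_j,Q_{j,l}$ are then fixed, and the $L_j$ are independent.

**Coordinates.** The output is invariant under $v\mapsto Sv$, $\theta\mapsto S^{-\top}\theta$ for invertible $S$. So we may assume $\Sigma=(r^2/\rho)I$, where $r=\kappa/(64M^2)$. Then $\|v\|\le r$.

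Put $\omega=\|u\|$ and $G=3\sqrt\rho/(\kappa r)$. A large constant in $\beta$ ensures $\omega\le\frac1{32}\sqrt{\beta/t}$ and $t_j\ge256G^2$. In particular $|u\cdot v|\le1$, so $\Gamma_j\succeq\kappa\Sigma/2$.

**One batch.** For any function $\varphi$ of $V$,
$$\|\Gamma_j^{-1}\mathrm{avg}_j[\varphi V]\|\le G\,(\mathrm{avg}_j[\varphi^2])^{1/2},\qquad\mathrm{Cov}(L_j)\preceq(G^2/t_j)I.$$
Bounding all but one tensor factor by $r^2I$ gives $\mathrm{avg}_j[(VV^\top)^{\otimes l}]\preceq(2r^{2l}/\rho)I$. It follows that
$$\|Q_{j,l}\|\le\frac{5(Mr)^l}{\kappa r},\qquad\sum_{l\ge2}\frac{5(Mr)^l}{\kappa r}\le\frac18.$$

By Taylor's theorem, $p(v)=\sum_{k<s}\phi_k(v)(u\cdot v)^k+R(v)$, with $|R(v)|\le(M|u\cdot v|)^s\le\omega^s$. The same estimates then give
$$\mathbb EL_j=u+\sum_{2\le l<s}Q_{j,l}u^{\otimes l}+R_j,\qquad\|R_j\|\le\omega^s/8.\tag{7}$$
In particular $\|\mathbb EL_j\|\le2\omega\le1/16$.

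**The recursion.** Work in the Hilbert space $\bigoplus_{k\ge0}(\mathbb R^{d_i})^{\otimes k}$. Let $\mathbf u=(u^{\otimes k})_{k\ge0}$ and $E^j=U^j-\mathbf u$. Then $\|\mathbf u\|\le2$ and $\|E^0\|\le2\omega$. Tensor (7) with $u^{\otimes k}$ and subtract it from Step 3. This gives
$$E^j=L_j\otimes E^{j-1}-\mathcal Q_jE^{j-1}+(L_j-\mathbb EL_j+R_j)\otimes\mathbf u,$$
where $\mathcal Q_j=\sum_lQ_{j,l}\otimes I$ has norm at most $1/8$.

For a random vector $Z$, define $|Z|_*=\sup_{\|w\|\le1}\|\langle Z,w\rangle\|_{L^2}$. Its square is the norm of the second-moment operator of $Z$. So $|Z\otimes Z'|_*=|Z|_*|Z'|_*$ for independent $Z,Z'$. Since $L_j$ is independent of $E^{j-1}$ and $|L_j|_*\le1/8$,
$$\|\mathbb EE^j\|\le\tfrac14\|\mathbb EE^{j-1}\|+\tfrac14\omega^s,\qquad|E^j|_*\le\tfrac14|E^{j-1}|_*+\tfrac14\omega^s+\frac{2G}{\sqrt{t_j}}.$$
Using $t_j\ge2^{j-B}t$, we obtain
$$\|\mathbb EE^B\|\le2\omega4^{-B}+\omega^s,\qquad|E^B|_*\le2\omega4^{-B}+\omega^s+\frac{4G}{\sqrt t}.$$

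**Regularity.** Let $\boldsymbol\phi(v)=(\phi_k(v)v^{\otimes k})_{1\le k<s}$, which has norm at most $2Mr$. Then $\hat p(v)-p(v)=\langle\boldsymbol\phi(v),E^B\rangle-R(v)$. With $0/0=0$, take
$$\psi(v)=\Big(\frac{\boldsymbol\phi(v)}{4Mr},\frac{R(v)}{2\omega^s}\Big),\qquad\zeta=(4Mr\,E^B,\,-2\omega^s).$$
The map $\psi$ has norm at most $1$ and is determined by the pilot and the true model. Finally, $MrG/\sqrt t=3\sigma_0$, $Mr\omega\le C\sigma_0\sqrt n$ and $4^{-B}\le1/n$. These give the stated $b$ and $\sigma$. ∎

### B.3 Proof of Lemma 3

For any vector $u$ and any non-constant coordinate $l$, Assumption 3 gives $u^\top\Sigma u\ge\mathrm{Var}(u\cdot V)\ge\eta u_l^2/2$. Summing over the non-constant coordinates,
$$|u\cdot v|\le|\mathbb E\,u\cdot V|+\sum_l|u_l|\le\sqrt\rho\,\|u\|_\Sigma.$$
Since $\mathcal V$ spans the space, $\Sigma$ is invertible and the first claim follows.

For the second claim, matrix Chernoff puts the empirical design matrix between $\Sigma/2$ and $2\Sigma$, except with probability $\delta/2$. Condition on such a design. By Hoeffding's inequality on a $1/2$-net of the unit sphere, the average score at $\theta$ has $\Sigma^{-1}$-norm $z\le C\sqrt{(D+\log(2/\delta))/t}$, except with probability $\delta/2$.

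The average score is minus the gradient of a convex function. By Assumption 2, the Hessian of that function is at least $\kappa\Sigma/2$ within $\Sigma$-distance $\rho^{-1/2}$ of $\theta$. At distance $x\le\rho^{-1/2}$, the function thus exceeds its value at $\theta$ by at least $\kappa x^2/4-zx$. Since $4z/\kappa<\rho^{-1/2}$, a minimizer exists, and every minimizer lies within distance $4z/\kappa$. ∎

### B.4 Proof of Lemma 4

At a constant factor in size, write the circuit with NAND gates and repeaters, with every fan-out at most two. All new nodes use the link
$$f(z)=\tfrac12+\tfrac14\tanh z+\tfrac z{1000}.$$
It satisfies Assumption 1 with $s=\infty$ and $M=2$, and $f'\ge1/1000$. The odd function $2f-1$ maps $[3,25]$ into $[0.5,0.55]$.

A *bundle* consists of $R=\lceil C\log(S/\varepsilon)\rceil$ nodes with the same parents and the same index $z=\theta\cdot v$. Its value $w$ is the average of $2X-1$ over its nodes. It encodes true if $w\in[0.4,0.6]$, and false if $-w\in[0.4,0.6]$. Use one bundle for each circuit element, with index

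- $z=3(2X-1)$ for an input node $X$;
- $z=5-10w_1-10w_2$ for the NAND of two bundles;
- $z=10w$ for a repeater.

After the output bundle, append $\lceil C\log(1/\varepsilon)\rceil$ repeaters, and then the node $Y$ with index $10w$. All indices lie in $[-25,25]$, which gives the floor.

By Hoeffding's inequality, a bundle with correctly encoded inputs fails with probability at most $2e^{-R/800}$. So all bundles are correct except with probability $\varepsilon/1000$.

Take two inputs with the same value of $\Psi$, and couple their final repeaters monotonically. If the current values $w,w'$ encode the same bit, the next values differ in expected absolute value by
$$2|f(10w)-f(10w')|\le|w-w'|/2.$$
Thus $\mathbb E[Y\mid x]$ varies by at most $\varepsilon/10$ on each level set of $\Psi$. It exceeds $0.7$ when $\Psi=1$ and is below $0.3$ when $\Psi=0$. This gives $y_0$ and $y_1$.

It remains to check Assumption 3. A node of an input bundle has one non-constant parent, whose mean is in $[1/5,4/5]$. All other non-constant parents are bundle nodes. Flipping a bundle node changes the indices of at most $2R$ children by at most $40/R$ each, so it changes the joint probability by at most a constant factor. Each of its two values therefore has probability at least an absolute constant given all other nodes, and hence given any subset of them. ∎
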